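# The Critical Mesh for Model Selection in Discretely Sampled Lévy Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Lévy density is estimated on a window off the origin by piecewise polynomials of degree $k$ on $m$ equal classes, using discrete observations on $[0,T]$. We ask how fine the sampling must be for an estimator to do as well as the best $m$, up to a constant. This oracle property is required uniformly over processes with bounded characteristics whose Lévy density has Besov smoothness $\alpha$ in $L^p$, $p\ge2$, on the window. We find an explicit exponent $\kappa=\kappa(\alpha,p)$ that governs the answer. The penalized projection estimator of Figueroa-López has the property when the mesh is below a small multiple of $\min(T^{-1},T^{-2/\kappa})$, and lacks it under regular sampling with a vanishing step of larger order. No estimator has the property when a regular step $\Delta\le1$ is of larger order than $T^{-2/\kappa}\log T$. This bound is attained, logarithm included, when $p<4$ and $1/2-1/p<\alpha<k+1$. For densities of bounded variation the two thresholds are $T^{-4/3}$ and $T^{-4/3}\log T$, although a mesh $o(1/T)$ suffices on each individual sieve.

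*Keywords and phrases:* Lévy processes, model selection, oracle inequalities, lower bounds.

**Contents.** 1. Introduction. 2. First Properties of the Estimators. 3. The Oracle Inequality. 4. Lower Bounds on the Sampling Frequency. 5. An Estimator Attaining the Bound. 6. An Example: A Discontinuity at the Golden Ratio. Appendix A: Technical Proofs.

## 1. Introduction

### 1.1. Motivation and Background

The Lévy density $s$ of a Lévy process $X$ gives the intensity of jumps of each size. When the whole path on $[0,T]$ is observed, so are the jumps, and $s$ can be estimated off the origin like a Poisson intensity. For this setting Figueroa-López and Houdré [8] proved an oracle inequality: a sieve chosen from the data performs as well as the best sieve, up to a constant.

Figueroa-López [6] replaced the jumps by the increments of a discrete sample. He showed that a sieve tuned to the smoothness of $s$ attains the continuous-time minimax rate once the sampling mesh is below a *critical mesh*. He announced that a mesh $o(1/T)$ suffices, and this was proved in [7] for densities that are Lipschitz near the window. Section 5 of [6] also proposes a discrete version of the data-driven choice, and leaves its analysis open.

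Ueltzhöfer and Klüppelberg [13] later gave conditions on the penalty under which an oracle inequality holds for high-frequency data, and deduced adaptivity for sufficiently smooth densities. Comte and Genon-Catalot [2] obtained oracle bounds, with discretization remainders, for nested Fourier sieves. Duval and Mariucci [4] studied linear wavelet estimators. These works give sufficient conditions on the mesh. We are not aware of an earlier result identifying the mesh that an oracle inequality requires.

We identify that mesh for the sieves of [6]. Choosing among them can require polynomially more observations than estimating on any one of them.

### 1.2. The Statistical Problem

To fix the constants, we take the window $D=[1,2]$ and write $\|\cdot\|$ for the norm of $L^2(D)$. Let $X=Z+J$, where $J$ is the compound Poisson process of jumps larger than $1/12$ in absolute value. The Lévy density of $J$ is $s_1:=s\mathbf 1_{\{|x|>1/12\}}$.

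Fix $\alpha>0$, $p\in[2,\infty]$, $L>0$ and $R\ge10$. Let $\Theta$ be the class of Lévy processes such that
$$
|\mathbb EZ_1|,\ \operatorname{Var}Z_1,\ \|s_1\|_{L^1(\mathbb R)},\ \|s_1\|_\infty\le R,\qquad \int_Ds\ge \frac1R,\qquad |s|_{\mathcal B^\alpha_\infty(L^p(D))}\le L .
$$
The Besov seminorm is the supremum over $t>0$ of $t^{-\alpha}$ times the $L^p$ norm of the difference of order $\lfloor\alpha\rfloor+1$ and step $t$. As in [6], smoothness is assumed only on $D$. The other bounds let us choose one mesh for the whole class.

We observe $X$ at times $0=t_0<\dots<t_n=T$, with steps $\Delta_i=t_i-t_{i-1}$ and mesh $\Delta=\max_i\Delta_i\le1$. The sampling is *regular* if all steps are equal.

Fix $k\ge0$. Let $\mathcal S_m$ be the space of piecewise polynomials of degree at most $k$ on $m$ equal classes of $D$, and let $P_m$ be the orthogonal projection onto it. Let $\mathcal G_m$ be its orthonormal Legendre basis, extended by zero. The function $\Gamma_m:=\sum_{\varphi\in\mathcal G_m}\varphi^2$ satisfies $m\le\Gamma_m\le(k+1)^2m$ on $D$. The statistics of [6] are
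$$
\hat\beta(f):=\frac1T\sum_{i=1}^nf(X_{t_i}-X_{t_{i-1}}),\qquad \hat s_m:=\sum_{\varphi\in\mathcal G_m}\hat\beta(\varphi)\varphi,\qquad \operatorname{pen}(m):=\frac2T\hat\beta(\Gamma_m).
$$
The *penalized projection estimator* (p.p.e.) is $\tilde s:=\hat s_{\hat m}$, where $\hat m$ minimizes $-\|\hat s_m\|^2+\operatorname{pen}(m)$ over $1\le m\le T$.

Put $B_m:=\|s-P_ms\|$. Under continuous observation, the projection estimator on $\mathcal S_m$ has risk $B_m^2+T^{-1}\int\Gamma_ms$. On $\Theta$, the best of these risks is therefore comparable to
$$
\rho_T(s):=\min_{1\le m\le T}\Big\{B_m^2+\frac mT\Big\}.
$$
We say that estimators $\hat s$ have the *oracle property* if
$$
\mathcal R_T(\hat s):=\sup_{\Theta}\frac{\mathbb E\|\hat s-s\|^2}{\rho_T(s)}
$$
stays bounded as $T\to\infty$.

### 1.3. An Overview of Results

Define
$$
\kappa:=\begin{cases}2\alpha+1,& p\ge4\ \text{ or }\ \alpha\le\frac12-\frac1p,\\[2pt] 2\alpha+\frac32-\frac2p,& p<4\ \text{ and }\ \alpha\ge\frac1p,\\[2pt] 2-\frac1{1+\alpha p},& p<4\ \text{ and }\ \frac12-\frac1p<\alpha<\frac1p,\end{cases}\qquad\delta_T:=\min(T^{-1},T^{-2/\kappa}).\tag{1.1}
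$$
In the last two cases $1<\kappa<2\alpha+1$. We prove the following.

1. The critical mesh of the p.p.e. is $\delta_T$. The oracle property holds if $\Delta\le c\delta_T$ for a small constant $c$ (Theorem 3.5). It fails under regular sampling if $\Delta\to0$ and $\Delta/\delta_T\to\infty$ (Theorem 4.2).
2. Under regular sampling, no estimator has the oracle property if $\Delta/(T^{-2/\kappa}\log T)\to\infty$ (Theorem 4.3).
3. Under regular sampling, if $p<4$ and $\frac12-\frac1p<\alpha<k+1$, some estimator has the property whenever $\Delta=O(T^{-2/\kappa}\log T)$ (Theorem 5.1). That estimator uses the parameters of $\Theta$.

For $p=2$ and $\alpha<k+1$, the exact threshold over all estimators is thus $T^{-4/(4\alpha+1)}\log T$.

The case $\alpha=1/2$, $p=2$ covers densities of bounded variation. Suppose there that $T^{-4/3}\log T\ll\Delta\ll T^{-1}$. Then every $\hat s_m$ is as accurate as under continuous observation, up to a constant (Corollary 3.6), yet no procedure can match the best of them.

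The cause is that the sieves are not nested. Two regular partitions with about $m$ classes can have knots only $m^{-2}$ apart. Estimating on one partition involves the scale $m^{-1}$, whereas deciding between two can involve the scale $m^{-2}$.

Some of our tools are classical. The concentration argument of Section 2 follows [1, 11, 8]. Hiding a perturbation at high frequencies is standard in deconvolution [5]. Inverting the logarithm of the empirical characteristic function is a known method for Lévy processes (see e.g. [9]). The ingredients specific to this problem are the two-partition inequality of Lemma 3.2 and the construction of Lemma 4.1.

### 1.4. Outline

Section 2 reduces the analysis of the p.p.e. to a deterministic estimate, which is proved in Section 3. Section 4 gives the lower bounds, and Section 5 constructs the matching estimator. Section 6 exhibits one fixed process for which the p.p.e. loses a power of $T$ although $\Delta=o(1/T)$. Technical proofs are in the Appendix.

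The positive constants $c,C$ may change from line to line. They depend only on $k$ and the parameters of $\Theta$ unless stated otherwise.

## 2. First Properties of the Estimators

Let $Y_i$ equal the $i$th increment of $X$ if $J$ jumps in $(t_{i-1},t_i]$, and let $Y_i=0$ otherwise. The next two lemmas are proved in the Appendix.

**Lemma 2.1.** *On $\Theta$, $\mathbb P(|Z_t|\ge1/2)\le Ct^6$. Off the origin, $Y_i$ has a density $f_i\le R\Delta_i$, and uniformly on $D$,*
$$
q:=\frac1T\sum_if_i=\mu*s_1+O(\Delta),\qquad \mu:=\sum_i\frac{\Delta_i}T\,\mathcal L(Z_{\Delta_i}).\tag{2.1}
$$
*Replacing the increments by the $Y_i$ changes the estimators $\hat s_m$ ($m\le T$) and $\tilde s$ with probability at most $CT\Delta^5$. It changes their mean squared distance to any $f_0$ with $\|f_0\|\le R$ by at most $C(T\Delta)^{5/2}/T$.*

In the rest of this section the estimators are computed from the $Y_i$. Write $q_l:=P_lq$ and $\xi(f):=\hat\beta(f)-\langle f,q\rangle$.

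**Lemma 2.2.** *Suppose that $\int_Dq\ge1/(2R)$, and put $c_0:=1/(4R)$. There is a variable $\Xi\ge0$ with $\mathbb E\,\Xi\le C/T$ such that, for every $m\le T$,*
$$
\|q-q_{\hat m}\|^2+c_0\frac{\hat m}T\le\|q-q_m\|^2+C\frac mT+2\xi(q_{\hat m}-q_m)+\Xi,\tag{2.2}
$$
*and $\|\tilde s-q_{\hat m}\|^2\le C\hat m/T+\Xi$.*

So the p.p.e. is aimed at $q$ rather than $s$. To measure the effect, let $P_{m,l}$ be the projection onto piecewise polynomials of degree at most $k$ on the *common refinement* of the partitions with $m$ and $l$ classes. Throughout, $M:=\max(m,l)$.

**Proposition 2.3.** *Suppose that $\int_Dq\ge1/(2R)$. Let $f_0\in L^2(D)$, $m\le T$ and $b\ge0$ satisfy*
$$
\|P_{m,l}(q-f_0)\|^2\le\frac{c_0}{32}\frac lT+b\qquad\text{for all }l\le T.
$$
*Then $\mathbb E\|\tilde s-f_0\|^2\le C\big(\|f_0-P_mf_0\|^2+m/T+b\big)$.*

*Proof.* The functions $d_l:=q_l-q_m$ are bounded by $C$, and $\operatorname{Var}\xi(d_l)\le R\|d_l\|^2/T$. Bernstein's inequality gives
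$$
\mathbb P\big(2\xi(d_l)>\|d_l\|^2/8+x\big)\le e^{-cTx},\qquad x>0.
$$
Hence $\Xi':=\sum_l\big(2\xi(d_l)-\|d_l\|^2/8-c_0l/(2T)\big)_+$ has mean at most $C/T$. We also have
$$
\|q-q_l\|^2-\|q-q_m\|^2=\|f_0-q_l\|^2-\|f_0-q_m\|^2-2\langle q-f_0,d_l\rangle,
$$
$$
2\langle q-f_0,d_l\rangle\le\tfrac18\|d_l\|^2+8\|P_{m,l}(q-f_0)\|^2,\qquad \|d_l\|^2\le2\|f_0-q_l\|^2+2\|f_0-q_m\|^2 .
$$
Substituting these into (2.2) with $l=\hat m$ yields
$$
\tfrac12\|f_0-q_{\hat m}\|^2+\frac{c_0}4\frac{\hat m}T\le\tfrac32\|f_0-q_m\|^2+C\frac mT+8b+\Xi+\Xi'.
$$
Finally, $\|f_0-q_m\|^2=\|f_0-P_mf_0\|^2+\|P_{m,m}(q-f_0)\|^2$. Take expectations and use the last assertion of Lemma 2.2. ∎

## 3. The Oracle Inequality

### 3.1. Projection on Two Regular Partitions

The common refinement may have very short cells, but it cannot have many.

**Lemma 3.1.** *For every $t>0$, the common refinement has at most $4M^2t$ cells of length at most $t$.*

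*Proof.* There are at most $2M$ cells, so we may assume $t<1/M$. A cell of length at most $t$ then has endpoints $1+i/m$ and $1+j/l$ with $0<|il-jm|\le tml$. The integer $il-jm$ is a multiple of $d=\gcd(m,l)$, so it takes at most $2tml/d$ values. Each value determines $i$ modulo $m/d$, and therefore comes from at most $d+1\le2d$ pairs. ∎

**Lemma 3.2.** *Let $F$ be absolutely continuous on $D$, let $\varepsilon>0$, and put $N_r:=\|F'\|_r+\|F\|_r/\varepsilon$. Then*
$$
\|P_mF'\|^2\le Cm\varepsilon\,N_2^2,\qquad \|P_{m,l}F'\|^2\le C_r(M\varepsilon)^{2-4/r}N_r^2\quad(2<r<\infty).
$$
*The second bound remains true if an interval of length at most $1/(4M)$ is removed from each end of $D$ and the projection is taken on what remains.*

*Proof.* Let $G:=|F'|^r+|F/\varepsilon|^r$ with $2\le r<\infty$, and let $P_I$ be the polynomial projection on a cell $I$. We claim that
$$
\|P_IF'\|^2\le C\min\Big(1,\frac\varepsilon{|I|}\Big)\,\varepsilon^{1-2/r}\Big(\int_IG\Big)^{2/r}.\tag{3.1}
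$$
For $|I|\le\varepsilon$ this is Hölder's inequality. For $|I|>\varepsilon$, each $x\in I$ lies in a subinterval $I'$ of length $\varepsilon$, so
$$
|F(x)|\le\int_{I'}\big(|F|/\varepsilon+|F'|\big)\le2\varepsilon^{1-1/r}\Big(\int_IG\Big)^{1/r}.
$$
Integration by parts against the Legendre basis gives $\|P_IF'\|^2\le C|I|^{-1}\sup_I|F|^2$. This proves (3.1).

Summing (3.1) with $r=2$ and $|I|=1/m$ gives the first bound. For the second, put $\theta:=r/(r-2)>1$. By Lemma 3.1,
$$
\sum_I\min(1,\varepsilon/|I|)^\theta=\int_\varepsilon^\infty\#\{I:|I|\le t\}\,\theta\varepsilon^\theta t^{-\theta-1}dt\le C_rM^2\varepsilon .
$$
Now sum (3.1) using Hölder's inequality with exponents $\theta$ and $r/2$.

The end cells have length $1/M$, and at least $1/(2M)$ after trimming. So Lemma 3.1 still holds with $8$ in place of $4$, and the same proof applies. ∎

The factor $M\varepsilon$ arises at $r=2$ for one partition and at $r=4$ for two. This is why (1.1) changes form at $p=4$.

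### 3.2. The Discretization Error for Besov Densities

We use the following standard facts [3, 12].

- On $D$, $\mathcal B^\alpha_\infty(L^p)$ embeds in $\mathcal B^\gamma_\infty(L^r)$ when $0<\gamma\le\alpha-(1/p-1/r)_+$.
- Functions on $D$ extend to $\mathbb R$ with control of both the Besov norm and the supremum norm.
- On $\Theta$, $\|s-P_ms\|_p\le Cm^{-\alpha}$ if $\alpha<k+1$.

The last fact gives
$$
\rho_T(s)\le CT^{-2\alpha/(2\alpha+1)}\qquad(\alpha<k+1).\tag{3.2}
$$

Write $\mathcal Ff(u)=\int e^{iux}f(x)dx$. Fix an even Schwartz function $w$ with $\mathbf 1_{[-1,1]}\le\mathcal Fw\le\mathbf 1_{[-2,2]}$, and put $w_U(x):=Uw(Ux)$. We consider two kinds of smoothing at a scale $\varepsilon\le1$:

- **(a)** $\mu$ is a probability measure with $|\int z\,d\mu|+\int z^2d\mu\le C\varepsilon^2$;
- **(b)** $\mu(dz)=w_U(z)dz$ with $U=1/\varepsilon$.

Let $g$ have norm at most $H$ in $\mathcal B^\gamma_\infty(L^r(\mathbb R))$, where $\gamma<1$ in case (a). Then
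$$
\mu*g-g=F'\quad\text{with}\quad\|F'\|_r+\|F\|_r/\varepsilon\le CH\varepsilon^\gamma.\tag{3.3}
$$
In case (a), this follows from Minkowski's inequality with
$$
F(x)=\int\!\!\int_0^{-z}\big(g(x+t)-g(x)\big)\,dt\,\mu(dz)-g(x)\int z\,d\mu .
$$
In case (b), the bound on $F'$ is Jackson's inequality. We obtain $F$ by convolving $\mu*g-g$ with the function whose Fourier transform is $(1-\mathcal Fw(2u/U))/(-iu)$. That function has $L^1$ norm $C/U$.

**Proposition 3.3.** *Let $\mu$ be as in (b), or as in (a) with $\kappa\le2$. Each Lévy density $s$ from $\Theta$ agrees on $D$ with a function $g$ such that $\|g\|_\infty\le C$ and, for all $m,l$,*
$$
\|P_{m,l}(\mu*g-g)\|^2\le C(M\varepsilon^\kappa+B_m^2).
$$
*The same holds on the trimmed window of Lemma 3.2.*

*Proof.* Suppose first that $p\ge4$ or $\alpha\ge1/p$. Then $\gamma:=\alpha-(1/p-1/4)_+$ equals $(\kappa-1)/2$. Take an extension $g\in\mathcal B^\gamma_\infty(L^4(\mathbb R))$, and apply (3.3) and Lemma 3.2 with $r=4$.

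Suppose now that $p<4$ and $\alpha<1/p$. Take $g=s\mathbf 1_D$. Since $s$ is bounded on $D$, the function $g$ has bounded norm in both $\mathcal B^\alpha_\infty(L^p(\mathbb R))$ and $\mathcal B^\alpha_\infty(L^2(\mathbb R))$. If $M\varepsilon>1$, then (3.3) gives
$$
\|\mu*g-g\|^2\le C\varepsilon^{2\alpha}\le CM\varepsilon^\kappa .
$$

If $M\varepsilon\le1$, write $g=g_m+(g-g_m)$, where $g_m$ is $P_ms$ extended by zero. The second term contributes at most $CB_m^2$. We show in the Appendix that, for $p\le r<\infty$,
$$
\|g_m(\cdot+t)-g_m\|_{L^r(\mathbb R)}^r\le C_r|t|\,m^{1-\alpha p}.\tag{3.4}
$$
Choose $r=\max(p,2+2\alpha p)>2$. By (3.3) with $\gamma=1/r$ and Lemma 3.2, the contribution of $g_m$ is at most
$$
C(M\varepsilon)^{2-4/r}\varepsilon^{2/r}M^{2(1-\alpha p)/r}=CM^{2-2(1+\alpha p)/r}\varepsilon^{2-2/r}.
$$
If $\alpha>1/2-1/p$, then $r=2+2\alpha p$ and this equals $CM\varepsilon^\kappa$. Otherwise $r=p$, and it equals $CM\varepsilon^{2\alpha+1}(M\varepsilon)^{1-2/p-2\alpha}\le CM\varepsilon^\kappa$. ∎

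**Corollary 3.4.** *With $\varepsilon:=\sqrt\Delta$, the following bounds hold on $\Theta$:*

1. $\|P_m(q-s)\|^2\le Cm\varepsilon^{(2\alpha+1)\wedge2}$;
2. $\|P_{m,l}(q-s)\|^2\le C(M\varepsilon^{\kappa\wedge2}+B_m^2)$;
3. $\|P_{m,l}(q-s)\|^2\le C(M\varepsilon^2+\varepsilon^{2\alpha})$, *if $\alpha<1$.*

*Proof.* The measure $\mu$ in (2.1) is of type (a). For any bounded $g$ equal to $s$ on $D$,
$$
q-s=(\mu*g-g)+\mu*(s_1-g)+O(\Delta)\quad\text{on }D.
$$
By Chebyshev's inequality, the middle term is bounded by $C\min\big(1,\varepsilon^2/\operatorname{dist}(x,\partial D)^2\big)$. Its $L^1$ norm is at most $C\varepsilon$, so its projection on the end cells has squared norm at most $CM\varepsilon^2$. Outside those cells its squared norm is at most $C\int_{1/M}^\infty\varepsilon^2x^{-2}dx=CM\varepsilon^2$.

It remains to treat $\mu*g-g$. For (2), note that $\kappa$ is continuous and increasing in $\alpha$. By lowering $\alpha$ we may assume $\kappa\le2$, and then Proposition 3.3 applies. For (3), use (3.3) with $r=2$. For (1), lower $\alpha$ to $\alpha\wedge\frac12$, and use (3.3) with the first bound of Lemma 3.2. ∎

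### 3.3. A Sufficient Mesh

**Theorem 3.5.** *There is $c>0$ such that the p.p.e. has the oracle property for any sampling times with mesh $\Delta\le c\,\delta_T$.*

*Proof.* Corollary 3.4(1) with $m=1$ gives $\int_Dq\ge1/(2R)$ for large $T$. For $c\le1$ we have $\varepsilon^{\kappa\wedge2}\le\sqrt c/T$. So if $c$ is small, Corollary 3.4(2) verifies the hypothesis of Proposition 2.3 with $f_0=s$ and $b=C(B_m^2+m/T)$. Minimize over $m$. By Lemma 2.1, returning from the $Y_i$ to the increments costs at most $C/T\le C\rho_T(s)$. ∎

The same estimates give the adaptivity sought in Section 5 of [6].

**Corollary 3.6.** *Let $\Delta\le c\min(T^{-1},T^{-2/(2\alpha+1)})$ with $c$ small, and let $T$ be large. Uniformly on $\Theta$,*
$$
\mathbb E\|\hat s_m-s\|^2\le C(B_m^2+m/T)\qquad\text{for all }m\le T.
$$
*If $\alpha<k+1$, then also $\mathbb E\|\tilde s-s\|^2\le CT^{-2\alpha/(2\alpha+1)}$.*

*Proof.* Up to $C/T$, the risk of $\hat s_m$ is at most $B_m^2+\|P_m(q-s)\|^2+T^{-1}\int\Gamma_mq$. Corollary 3.4(1) gives the first claim.

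If $\alpha\ge1$, then $\kappa\ge2$, and the second claim follows from Theorem 3.5 and (3.2). If $\alpha<1$, use Corollary 3.4(3) and Proposition 2.3 with $b=C(m/T+\Delta^\alpha)$, together with (3.2). ∎

**Remark 3.7.** If $m$ is restricted to powers of two, then $P_{m,l}=P_M$. Corollary 3.4(1) then gives the oracle inequality for that smaller family under the mesh of Corollary 3.6. Any further refinement required by Theorem 3.5 is therefore due to the lack of nesting.

## 4. Lower Bounds on the Sampling Frequency

### 4.1. A Function That Changes Sieve Under a Small Shift

Write $g_h:=g(\cdot+h)$ for a real shift $h$.

**Lemma 4.1.** *Let $a\in(0,1]$ and $K\ge10$. There is $c_K>0$, depending also on $a$, with the following property. For every small $h>0$ there are an integer $m$ and a smooth function $g:\mathbb R\to[0,a]$ such that $g$ and $g_h$ are supported in $D$ and $|g|_{\mathcal B^\alpha_\infty(L^p(\mathbb R))}\le a$. Moreover, with $S:=\|g_h-g\|^2$,*

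1. $S\ge c_Kmh^\kappa$;
2. $\|g-P_mg\|^2+\|g_h-P_{m+1}g_h\|^2\le10S/K$;
3. $\|g_z-g\|^2_{L^2(\mathbb R)}\le2S|z|/h$ *for all $z\in\mathbb R$.*

*Proof.* In the three cases of (1.1), in order, choose
$$
(m,A)=\big(\lceil1/(10h)\rceil,\ c'h^\alpha\big),\qquad\big(\lceil Kh^{-1/2}\rceil,\ c'h^{\alpha-1/p}\big),\qquad\big(\lceil h^{-1/(1+\alpha p)}\rceil,\ c'\big),
$$
where $c'\le a$ will depend on $K$. Put $x:=hm(m+1)$. For small $h$ we have $x\ge10K$ and $hm\le1/8$.

Let $\mathcal I$ be the set of even integers $i$ with $x\le i$ and $i+1\le(1+1/K)x$. Its size is $N\asymp x/K$. Define
$$
E_l:=\bigcup_{i\in\mathcal I}\Big[1+\frac il,\,1+\frac{i+1}l\Big),\qquad l=m,\ m+1.
$$
Then $\mathbf 1_{E_l}\in\mathcal S_l$. Corresponding endpoints of $E_m$ and $E_{m+1}$ differ by a number $j/(m(m+1))\in[h,h+\eta]$, where $\eta:=h/K$. Hence
$$
\|\mathbf 1_{E_m}(\cdot+h)-\mathbf 1_{E_{m+1}}\|^2\le2N\eta .
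$$

Let $g:=A\,\mathbf 1_{E_m}*\omega_\eta$, where $\omega_\eta$ is a fixed smooth probability density rescaled to $[-\eta/2,\eta/2]$. Since $E_m\subset[1+h(m+1),3/2]$, the supports are as claimed. Also $\|g-A\mathbf 1_{E_m}\|^2\le2A^2N\eta$.

The function $|g_h-g|$ equals $A$ on $2N$ disjoint intervals of length $h-\eta$, so $S\ge A^2Nh$. These estimates give (2). They also give (3), because $\|g_z-g\|^2_{L^2(\mathbb R)}\le2A^2N|z|$.

Put $j:=\lfloor\alpha\rfloor+1$. The derivative $g^{(j)}$ is bounded by $CA\eta^{-j}$ and supported on $2N$ intervals of length $\eta$. So the $j$th difference of $g$ with step $t$ has $L^p$ norm at most
$$
CAN^{1/p}\min\big(t^j\eta^{1/p-j},\,t^{1/p},\,m^{-1/p}\big).
$$
The Besov seminorm is therefore at most $CAN^{1/p}\max(\eta^{1/p-\alpha},m^{\alpha-1/p})$.

With constants depending on $K$, the three cases give $N\asymp h^{-1}$, $N\asymp1$ and $N\asymp m^{1-\alpha p}$. In each case the seminorm is at most $C_Kc'$, which is at most $a$ for small $c'$. Finally, $A^2Nh$ has order $h^{2\alpha}$, $h^{2\alpha+1-2/p}$ and $h^2m^2$ respectively. Each of these has the order of $mh^\kappa$, which proves (1). ∎

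In the next two proofs, $c$ and $C$ do not depend on $K$. We fix $K$ and then let $T\to\infty$.

### 4.2. The Penalized Projection Estimator

**Theorem 4.2.** *Under regular sampling with $\Delta\to0$ and $\Delta/\delta_T\to\infty$, we have $\mathcal R_T(\tilde s)\to\infty$.*

*Proof.* Passing to subsequences, we may assume that $T\Delta$ either tends to infinity or stays bounded.

(i) Suppose $T\Delta\to\infty$. Let $X$ be a standard Brownian motion $W$ plus a compound Poisson process with $s=\mathbf 1_D$. Then $\rho_T(s)=1/T$. Every sieve contains the constants, so $\int_D\tilde s=\hat\beta(\mathbf 1_D)$. This variable has mean
$$
\Delta^{-1}\mathbb P(X_\Delta\in D)=1-\mathbb E(|W_\Delta|\wedge1)+O(\Delta).
$$
By Jensen's inequality $\mathbb E\|\tilde s-s\|^2\ge c\Delta$, and so $\mathcal R_T(\tilde s)\ge cT\Delta\to\infty$.

(ii) Suppose $T\Delta$ is bounded. Then $T^{2/\kappa}\Delta\to\infty$. Apply Lemma 4.1 with $a=L\wedge1$ and $h=\sqrt{\Delta/K}$. Since $Th^\kappa\to\infty$, we have $m/T=o(S)$. In particular $m=o(T)$ and $\Delta^2=o(S)$.

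Take $s_1=\mathbf 1_{[1/2,5/2]}+g$ and $Z_t=V_t-ht/\Delta$. Here $V$ is compound Poisson with rate $1/(K\Delta)$ and jumps uniform on $[0,2Kh]$. Then $\mathbb EZ_1=0$ and $\operatorname{Var}Z_1=4/3$, so the process belongs to $\Theta$ for large $T$. Lemma 4.1(2) gives $\rho_T(s)\le CS/K$.

By (2.1), $q=1+\mathbb E\,g_{h-V_\Delta}+O(\Delta)$ on $D$. We have $\mathbb EV_\Delta=h$ and $\mathbb P(V_\Delta>0)\le1/K$. Lemma 4.1(3) and the Cauchy–Schwarz inequality give
$$
\|q-1-g_h\|\le\mathbb E\sqrt{2SV_\Delta/h}+C\Delta\le C\sqrt{S/K}.
$$
Consequently,
$$
\|q-s\|\ge\sqrt S\,(1-C/\sqrt K),\qquad\|q-P_{m+1}q\|^2\le CS/K.
$$
Apply Proposition 2.3 with $f_0=q$, $b=0$ and the sieve $\mathcal S_{m+1}$. Together with Lemma 2.1, it gives $\mathbb E\|\tilde s-q\|^2\le CS/K$ for large $T$.

For large $K$ it follows that $\mathbb E\|\tilde s-s\|^2\ge S/4$. Thus $\liminf\mathcal R_T(\tilde s)\ge cK$, and $K$ is arbitrary. ∎

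### 4.3. Arbitrary Estimators

**Theorem 4.3.** *Under regular sampling with $\Delta\le1$ and $\Delta/(T^{-2/\kappa}\log T)\to\infty$,*
$$
\inf_{\hat s}\mathcal R_T(\hat s)\to\infty,
$$
*where the infimum is over all estimators based on the sample. This holds even if $X$ is known to be a standard Brownian motion plus a compound Poisson process.*

*Proof.* Put $U:=\sqrt{8\Delta^{-1}\log T}$ and $h:=1/(KU)$, and take $g$ from Lemma 4.1. Again $Th^\kappa\to\infty$, so $m/T=o(S)$. Define
$$
s_*(x):=\min\big(1,\operatorname{dist}(x,D)^{-2}\big),\qquad v:=w_U*(g_h-g),
$$
$$
s^{(0)}:=s_*+g,\qquad s^{(1)}:=s_*+g_h-v .
$$
Since $w$ is a Schwartz function, $|v|\le Ca\,s_*$. The Besov seminorm of $v$ is at most $Ca$. Fix $a$ so small that $s_*/2\le s^{(i)}\le3s_*/2$ and both seminorms on $D$ are at most $L$.

Let $X^{(i)}$ be a standard Brownian motion plus an independent compound Poisson process with Lévy density $s^{(i)}$. As $\int s_*=5$, both processes belong to $\Theta$.

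(i) *Separation.* Plancherel's identity and Lemma 4.1(3) give
$$
\|v\|^2\le\frac{h^2}{2\pi}\int_{|u|\le2U}u^2|\mathcal Fg|^2du\le C(hU)^2\|g_{1/U}-g\|^2_{L^2(\mathbb R)}\le CS/K.
$$
Use the sieve $\mathcal S_m$ for $s^{(0)}$ and $\mathcal S_{m+1}$ for $s^{(1)}$. For large $K$ and $T$ we obtain
$$
\rho_T(s^{(i)})\le CS/K,\qquad\|s^{(1)}-s^{(0)}\|^2\ge S/4.\tag{4.1}
$$

(ii) *Indistinguishability.* The two densities have the same mass $\lambda$. The difference of their $j$th convolution powers is $s^{(1)}-s^{(0)}$ convolved with a positive measure of mass $j\lambda^{j-1}$. Let $\gamma_\Delta$ be the $N(0,\Delta)$ density. Summing the Poisson series shows that the densities of $X^{(0)}_\Delta$ and $X^{(1)}_\Delta$ are at $L^1$ distance at most
$$
\Delta\|\gamma_\Delta*(s^{(1)}-s^{(0)})\|_1\le\Delta\|\gamma_\Delta-\gamma_\Delta*w_U\|_1\,\|g_h-g\|_1 .
$$
After rescaling by $U$, the Fourier transform of $\gamma_\Delta-\gamma_\Delta*w_U$ is $H(y)=(1-\mathcal Fw(y))T^{-4y^2}$, which vanishes on $[-1,1]$. Hence
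$$
\|\gamma_\Delta-\gamma_\Delta*w_U\|_1\le C(\|H\|_2+\|H'\|_2)\le CT^{-3}.
$$
There are $T/\Delta$ increments, so the two samples are at total variation distance $O(T^{-2})$.

By Le Cam's two-point bound and (4.1), every estimator has risk at least $cS$ under one of the two processes. Thus $\liminf\inf_{\hat s}\mathcal R_T(\hat s)\ge cK$, and $K$ is arbitrary. ∎

## 5. An Estimator Attaining the Bound

We now show that Theorem 4.3 is sharp when $\kappa<2\alpha+1$ and $\alpha<k+1$.

**Theorem 5.1.** *Let $2\le p<4$ and $\frac12-\frac1p<\alpha<k+1$. Under regular sampling with $\Delta\le KT^{-2/\kappa}\log T$, for any fixed $K$, there is an estimator with the oracle property. It depends on $K$ and the parameters of $\Theta$.*

In this section constants may depend on $K$, and $T$ is large. By merging consecutive increments we may assume that $\Delta\ge\frac K2T^{-2/\kappa}\log T$. This shortens the horizon by less than one, which affects only constants.

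Let $\psi$ be the characteristic exponent of $X$. Let $\phi=e^{\Delta\psi}$, and let $\hat\phi$ be the empirical characteristic function of the increments. Fix $\tau$ with
$$
0<10\tau<\min\Big(1-\frac1\kappa,\ \frac1\kappa-\frac1{2\alpha+1}\Big).
$$
On $\Theta$ we have $|\phi(u)|\ge e^{-C\Delta(1+u^2)}$. So if $U:=c_*T^{1/\kappa}$ with $c_*$ small, then
$$
|\phi|\ge T^{-\tau}\ \text{ on }[-2U,2U],\qquad1\le\Delta U^2\le C\log T,\qquad T^{10\tau}\le U\le T^{1-10\tau}.\tag{5.1}
$$
Define
$$
\bar s:=\mathcal F^{-1}\big[\Delta^{-1}\log\hat\phi\cdot\mathcal Fw_U\big],\qquad s^\circ:=\mathcal F^{-1}\big[\psi\cdot\mathcal Fw_U\big].
$$
The logarithm is the continuous branch vanishing at $0$. We set $\bar s=0$ if $\hat\phi$ has a zero in $[-2U,2U]$.

Let $m_T:=\lfloor UT^{-10\tau}\rfloor$ and $D':=[1+T^\tau/U,\,2-T^\tau/U]$. Let $(\hat l,\hat f)$ minimize
$$
\|\bar s-f\|^2_{L^2(D')}+\Lambda\,l/T\qquad\text{over }l\le m_T,\ f\in\mathcal S_l,
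$$
where $\Lambda$ is a large constant. Our estimator is $\hat f$, truncated to take values in $[0,R]$.

Write $P'_{m,l}$ for the analogue of $P_{m,l}$ on $D'$. The next lemma is proved in the Appendix.

**Lemma 5.2.** *There is an event $\Omega$ with $\mathbb P(\Omega^c)\le C/T$ such that the following holds. For each $m\le m_T$ there is $\Xi\ge0$ with $\mathbb E\,\Xi\le C/T$ and, on $\Omega$,*
$$
\|P'_{m,l}(\bar s-s^\circ)\|^2\le CM/T+\Xi\qquad\text{for all }l\le m_T.
$$

*Proof of Theorem 5.1.* Let $m$ attain $\rho_T(s)$. By (3.2), $m\le CT^{1/(2\alpha+1)}\le m_T$.

By the Lévy–Khinchin formula, $s^\circ-w_U*s_1$ is bounded on $D$ by $C$ times the supremum of $|w_U|+|w_U'|+|w_U''|$ outside $[-1/2,1/2]$. This is $O(1/T)$.

Let $g$ be as in Proposition 3.3. On $D'$, the function $w_U*(s_1-g)$ is bounded by $C\int_{|y|\ge T^\tau}|w|=O(1/T)$. Proposition 3.3 with $\varepsilon=1/U$ therefore gives
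$$
\|P'_{m,l}(s^\circ-s)\|^2\le C(M/T+B_m^2).
$$
Combining this with Lemma 5.2, we have on $\Omega$
$$
\|P'_{m,l}(\bar s-P_ms)\|^2\le C_1\big((m+l)/T+B_m^2+\Xi\big)\qquad\text{for all }l\le m_T .
$$

Put $d:=\hat f-P_ms$. Comparing the criterion at $(\hat l,\hat f)$ and at $(m,P_ms)$ gives
$$
\|d\|^2_{L^2(D')}+\Lambda\frac{\hat l}T\le2\int_{D'}d\,(\bar s-P_ms)+\Lambda\frac mT\le\tfrac12\|d\|^2_{L^2(D')}+2\|P'_{m,\hat l}(\bar s-P_ms)\|^2+\Lambda\frac mT .
$$
With $\Lambda=2C_1$ we obtain $\mathbb E\big[\|d\|^2_{L^2(D')}\mathbf 1_\Omega\big]\le C\rho_T(s)$.

On each end cell of the common refinement, $d$ is a polynomial of degree at most $k$, and $D'$ covers at least half of that cell. Hence $\|d\|\le C\|d\|_{L^2(D')}$. Now use $\|\hat f-s\|\le\|d\|+B_m$. Truncation does not increase the loss, and it bounds the contribution of $\Omega^c$ by $C/T$. ∎

**Remark 5.3.** Bounded variation on $D$ implies membership in $\mathcal B^{1/2}_\infty(L^2)$, for which $\kappa=3/2$. In this case the function $g$ of Lemma 4.1 has variation $2NA$, which can be made arbitrarily small through $c'$. So the thresholds $T^{-4/3}$ and $T^{-4/3}\log T$ remain exact if the Besov condition in $\Theta$ is replaced by a bound on the variation over $D$.

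**Remark 5.4.** In the first case of (1.1), with $\alpha<k+1$, the exponent in Theorem 4.3 is still optimal. For $\alpha\le1/2$ this follows from Theorem 3.5. For $\alpha>1/2$, apply Theorem 5.1 with $p$ replaced by numbers increasing to $4$. We do not determine the threshold beyond its exponent in that case.

## 6. An Example: A Discontinuity at the Golden Ratio

Most of the processes in Section 4 change with $T$. Here we show that the p.p.e. also loses a power of $T$ on one fixed process.

Let $\theta:=(1+\sqrt5)/2\in D$. Let $X$ be a standard Brownian motion plus an independent compound Poisson process with
$$
s=\mathbf 1_{[1/2,5/2]}+\mathbf 1_{[\theta,5/2]} .
$$

**Proposition 6.1.** *Use histograms ($k=0$) and regular sampling with $\Delta\asymp T^{-\gamma}$, where $1<\gamma<4/3$. Then, for large $T$ and with constants independent of $T$,*
$$
\min_{m\le T}\mathbb E\|\hat s_m-s\|^2\le CT^{-2/3},\qquad\text{whereas}\qquad\mathbb E\|\tilde s-s\|^2\ge cT^{-(2+\gamma)/5}.
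$$

*Proof.* Let $d_l$ be the distance from $\theta$ to the nearest knot of $\mathcal S_l$. Then $B_l^2=d_l(1-ld_l)\in[d_l/2,d_l]$. It is classical that $d_l\ge cl^{-2}$ for all $l$, and that $d_l\le l^{-2}$ when $l$ is a Fibonacci number. The first claim follows from Corollary 3.6 with a Fibonacci number of order $T^{1/3}$.

For the second claim we may work with the $Y_i$, by Lemma 2.1. Put $\varepsilon:=\sqrt\Delta$, and let $\Phi$ be the standard normal distribution function. By (2.1),
$$
e(x):=q(x)-s(x)=-\operatorname{sgn}(x-\theta)\,\Phi(-|x-\theta|/\varepsilon)+O(\Delta).
$$
Thus $\|e\|^2\le C\varepsilon$ and $\|P_le\|^2\le l\|e\|_1^2\le Cl\Delta$. Consider
$$
H(l):=\|q-q_l\|^2-\|e\|^2=B_l^2+2\langle s-P_ls,e\rangle-\|P_le\|^2 .
$$
Let $I$ be the cell containing $\theta$, and let $I_0$ be the interval between $\theta$ and the nearest knot. Then $s-P_ls=\pm(\mathbf 1_{I_0}-ld_l\mathbf 1_I)$, with the plus sign when that knot lies to the right. Since $d_l\int_{d_l}^\infty\Phi(-x/\varepsilon)dx\le\varepsilon^2$,
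$$
H(l)=d_l(1-ld_l)-2\int_0^{d_l}\Phi(-x/\varepsilon)\,dx+O(l\Delta).
$$
It follows that
$$
-Cl\Delta\le H(l)\le d_l^2/\varepsilon+Cl\Delta.\tag{6.1}
$$
Indeed, $0\le1-2\Phi(-x/\varepsilon)\le x/\varepsilon$ for $x\ge0$. This gives the upper bound, and also the lower bound when $d_l\le2\varepsilon$. When $d_l>2\varepsilon$, use $d_l(1-ld_l)\ge\varepsilon\ge2\int_0^\infty\Phi(-x/\varepsilon)dx$.

Choose a Fibonacci number $m\asymp T^{(2+\gamma)/10}$. By (6.1), $H(m)\le Cm/T\le C\varepsilon$. Therefore $\|q_l-q_m\|\le H(l)_+^{1/2}+C\sqrt\varepsilon$ for all $l$.

Let $\sigma:=\sqrt{(\log T)/T}$. By Bernstein's inequality and a union bound, with probability tending to one we have, for all $l\le T$,
$$
2\xi(q_l-q_m)\le C\sigma\|q_l-q_m\|+C\sigma^2\le H(l)_++C\sigma\sqrt\varepsilon+C\sigma^2 .
$$
The last two terms are $O(T^{-3/4}\sqrt{\log T})=o(m/T)$. Also $\mathbb P(\Xi>m/T)\to0$ for the variable $\Xi$ of Lemma 2.2.

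So (2.2) and (6.1) give $c_0\hat m/T-C\hat m\Delta\le Cm/T$ with probability tending to one. Since $T\Delta\to0$, this forces $\hat m\le Cm$. On that event
$$
\|\tilde s-s\|^2\ge B_{\hat m}^2\ge cm^{-2}\asymp T^{-(2+\gamma)/5}.\qquad∎
$$

By [8], the continuous-time p.p.e. attains the rate $T^{-2/3}$ in this example. As $\gamma\downarrow1$, the exponent in the lower bound for its discrete version approaches $3/5$.

## Appendix A: Technical Proofs

We use the following inequality of Klein and Rio [10, Theorem 1.1]. Let $Y_1,\dots,Y_n$ be any independent variables, and let $\zeta=\sup_f\sum_i\big(f(Y_i)-\mathbb Ef(Y_i)\big)$ over a countable class. Suppose that each summand is bounded by $B$ in absolute value and that each sum has variance at most $V$. Then
$$
\mathbb P(\zeta\ge\mathbb E\zeta+x)\le\exp\Big(-\frac{x^2}{2V+4B\,\mathbb E\zeta+3Bx}\Big).\tag{A.1}
$$

*Proof of Lemma 2.1.* The jumps of $Z$ are bounded by $1/12$. So for $y>0$,
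$$
\log\mathbb Ee^{\pm yZ_t}\le tR\,(y+144e^{y/12}).
$$
Markov's inequality with $y=12\log(1/t)$ gives the tail bound.

With $\lambda:=\int s_1$, we have
$$
f_i=e^{-\lambda\Delta_i}\sum_{j\ge1}\frac{\Delta_i^j}{j!}\,\mathcal L(Z_{\Delta_i})*s_1^{*j},\qquad\|s_1^{*j}\|_\infty\le R\lambda^{j-1}.
$$
This gives $f_i\le R\Delta_i$ and (2.1).

The estimators change only if some increment of $Z$ lies in $D$. That event has probability at most $C\sum_i\Delta_i^6\le CT\Delta^5$.

Let $N_D$ count the increments of $X$ in $D$. It is a sum of independent indicators with mean at most $CT$, so $\mathbb EN_D^4\le CT^4$. All the squared distances in question are at most $C(1+N_D^2/T)$. By the Cauchy–Schwarz inequality, their means change by at most $CT(T\Delta^5)^{1/2}$. ∎

*Proof of Lemma 2.2.* Let
$$
\chi_l:=\|\hat s_l-q_l\|=\sup\{\xi(f):f\in\mathcal S_l,\ \|f\|\le1\},\qquad v_l:=T^{-1}\int\Gamma_lq .
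$$
Then $l/(2RT)\le v_l\le Cl/T$ and $\mathbb E\chi_l^2\le v_l$. Up to a term independent of $l$, the criterion defining $\hat m$ equals
$$
\|q-q_l\|^2-2\xi(q_l)+\operatorname{pen}(l)-\chi_l^2 .
$$

Apply (A.1) to $\chi_l$ with $V=R/T$ and $B=C\sqrt l/T$. Apply Bernstein's inequality to $\operatorname{pen}(l)-2v_l=2\xi(\Gamma_l)/T$. For $y\ge1/10$ and $l\le T$, these give
$$
\mathbb P\big(\chi_l>(1+y)\sqrt{v_l}\big)\le e^{-cy\sqrt l},\qquad\mathbb P\big(|\operatorname{pen}(l)-2v_l|>yv_l\big)\le2e^{-cyT}.
$$
Integrating these tails shows that
$$
\Xi:=2\sum_{l\le T}\Big[\big(\chi_l^2-\tfrac54v_l\big)_++\big(|\operatorname{pen}(l)-2v_l|-\tfrac14v_l\big)_+\Big]
$$
has mean at most $C/T$. For every $l$,
$$
\tfrac12v_l-\tfrac12\Xi\le\operatorname{pen}(l)-\chi_l^2\le3v_l+\tfrac12\Xi,\qquad\chi_l^2\le\tfrac54v_l+\Xi .
$$
Comparing the criterion at $\hat m$ and at $m$ finishes the proof. ∎

*Proof of (3.4).* Here $g_m$ is $P_ms$ extended by zero. Since $|g_m|\le C$, it suffices to take $r=p$ and $t>0$. The bound $\|g-g_m\|_p\le Cm^{-\alpha}$ gives
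$$
\|g_m(\cdot+t)-g_m\|_p\le C(t^\alpha+m^{-\alpha}).\tag{A.2}
$$
As $\alpha p<1$, this proves the claim for $t\ge1/m$.

For $t<1/m$, extend the partition to $\mathbb R$. Let $o_i$ be the oscillation of $g_m$ on the union $I_i$ of the $i$th cell and the next one. Markov's inequality for polynomials gives $|g_m'|\le Cmo_i$ inside the $i$th cell. Separating the points within $t$ of a knot from the others, we get
$$
\|g_m(\cdot+t)-g_m\|_p^p\le C\sum_i\big(t+(tm)^p/m\big)o_i^p\le Ct\sum_io_i^p .
$$
By equivalence of norms on a finite-dimensional space modulo constants,
$$
o_i^p\le Cm^2\iint_{I_i\times I_i}|g_m(x)-g_m(y)|^p\,dx\,dy.
$$
Summing over $i$ and using (A.2) for shifts up to $2/m$ gives $\sum_io_i^p\le Cm^{1-\alpha p}$. ∎

*Proof of Lemma 5.2.* We use (5.1) throughout, and recall that $n=T/\Delta$.

(i) *Linearization.* Let $\Omega$ be the event that $|\hat\phi-\phi|\le T^{-\tau}/2$ on $[-2U,2U]$. Let $\phi_Z$ and $\hat\phi_Z$ be the true and empirical characteristic functions of the increments of $Z$. Let $N_J$ be the number of sampling intervals in which $J$ jumps. Then
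$$
|\hat\phi-\phi|\le2N_J/n+2R\Delta+|\hat\phi_Z-\phi_Z|.
$$
The variable $N_J/n$ has mean at most $R\Delta=o(T^{-\tau})$ and variance at most $1/n$. The inequality $\sup|f|^2\le C\int(|f|^2+|f'|^2)$ on $[-2U,2U]$ gives $\mathbb E\sup|\hat\phi_Z-\phi_Z|^2\le CU/n$. Hence
$$
\mathbb P(\Omega^c)\le CT^{2\tau}U\Delta/T\le C/T.
$$

On $\Omega$ we have $\log\hat\phi=\Delta\psi+(\hat\phi-\phi)/\phi+O(T^{2\tau}|\hat\phi-\phi|^2)$. Accordingly, write $\bar s-s^\circ=\zeta_1+\zeta_2$, where $\zeta_1$ comes from the linear term. Since $\mathbb E|\hat\phi-\phi|^4\le Cn^{-2}$, Plancherel's identity gives
$$
\mathbb E\big[\|\zeta_2\|^2\mathbf 1_\Omega\big]\le CUT^{4\tau-2}\le C/T.
$$

(ii) *The linear term.* Put $Q:=\mathcal F^{-1}[\mathcal Fw_U/\phi]$. For $f$ supported in $D'$, put $G_f(y):=\int f(x)Q(x-y)dx$. Then
$$
\langle f,\zeta_1\rangle=\frac1T\sum_i\big(G_f(X_{t_i}-X_{t_{i-1}})-\mathbb EG_f(X_\Delta)\big).
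$$
Since $|\phi(u)|\ge c$ for $|u|\le\Delta^{-1/2}$,
$$
\|G_f\|_\infty\le C\sqrt U\,T^\tau\|f\|,\qquad\|G_f\|^2_{L^2(\mathbb R)}\le C\big(\|f\|^2+\mathcal Q(f)\big),
$$
where
$$
\mathcal Q(f):=T^{2\tau}\int_{|u|>\Delta^{-1/2}}|\mathcal Ff|^2du .
$$

We also need $G_f$ to be small near the origin. Let $Q_Z:=\mathcal F^{-1}[\mathcal Fw_U/\phi_Z]$ and $\lambda=\int s_1$. Then
$$
Q=e^{\lambda\Delta}(Q_Z+Q_Z*b_\Delta),\qquad b_\Delta:=\sum_{j\ge1}\frac{(-\Delta)^j}{j!}s_1^{*j}.
$$
We have $\|b_\Delta\|_2\le C\Delta$ and $|\phi_Z|\ge|\phi|$, so $\|Q_Z*b_\Delta\|_2\le CT^\tau\Delta$.

The exponent of $Z$ satisfies $|\psi_Z'(u)|\le R(1+|u|)$ and $|\psi_Z''|\le R$. Differentiating $\mathcal Fw_U/\phi_Z$ twice therefore gives
$$
\|x^2Q_Z\|_2\le C\sqrt U\,T^\tau\big(U^{-2}+\Delta+\Delta^2U^2\big)\le C\sqrt\Delta .
$$
Hence $\int_{|x|\ge1/2}Q^2\le C\Delta$, and so $G_f(y)^2\le C\Delta\|f\|^2$ for $|y|\le1/2$.

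Now split according to whether $J$ jumps in $(0,\Delta]$ and, if it does not, whether $|Z_\Delta|\le1/2$. By Lemma 2.1,
$$
\mathbb EG_f(X_\Delta)^2\le R\Delta\|G_f\|^2_{L^2(\mathbb R)}+C\Delta\|f\|^2+C\Delta^6\|G_f\|_\infty^2 .
$$
Therefore
$$
\operatorname{Var}\langle f,\zeta_1\rangle\le C\big(\|f\|^2+\mathcal Q(f)\big)/T.\tag{A.3}
$$

(iii) *Summing over cells.* A normalized Legendre polynomial $\varphi$ on a cell $I$ satisfies $|\mathcal F\varphi(u)|\le C|I|^{-1/2}/|u|$. So $\mathcal Q(\varphi)\le CT^{2\tau}\sqrt\Delta/|I|$.

By the trimmed form of Lemma 3.1, the $j$th shortest cell has length at least $j/(8M^2)$. For $M\le m_T$, the trace of $\mathcal Q$ on the range of $P'_{m,l}$ is therefore at most
$$
CT^{2\tau}\sqrt\Delta\,M^2\log(2M)\le CMT^{-7\tau}\le CM^{1-\tau}.
$$
The trace also bounds the largest eigenvalue. By (A.3), $\mathbb E\|P'_{m,l}\zeta_1\|^2\le CM/T$, and (A.1) applies to $\|P'_{m,l}\zeta_1\|$ with $V=CM^{1-\tau}/T$ and $B=CT^{-1/2}$. For $y\ge1$ it gives
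$$
\mathbb P\Big(\|P'_{m,l}\zeta_1\|>(C+y)\sqrt{M/T}\Big)\le e^{-cyM^\tau}.
$$
So for a large constant $C'$, the variable
$$
\Xi:=2\|\zeta_2\|^2\mathbf 1_\Omega+2\sum_{l\le m_T}\big(\|P'_{m,l}\zeta_1\|^2-C'M/T\big)_+
$$
has mean at most $C/T$, and it satisfies the assertion. ∎
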